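# HOW OFTEN MAY THE GAME CHANGE? A SHARP SEPARATION BETWEEN REFLECTION AND OPTIMISM IN TIME-VARYING GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The reflected gradient (RG) algorithm and the one-gradient optimistic algorithms coincide in unconstrained games, and all of them can diverge when the game changes in every round. We ask how rarely a monotone game must change for them to work, given a common Nash equilibrium and unknown change times. With constraints, the answer separates them. If the $k$-th game lasts $m_k$ rounds, RG with a small constant step drives the tangent residual to zero in every such sequence **if and only if $\sum_k 1/m_k<\infty$**. No finite-memory linear extrapolation of the iterates does better. The past extra gradient algorithm, by contrast, cycles forever in two fixed linear games, however rarely they alternate. The cause is that RG evaluates gradients outside the action set. Our upper bound also sharpens the known variation bound for time-varying games, dividing the squared size of each jump by the duration of the preceding game. Without constraints, games lasting five rounds suffice for RG, and games lasting four do not.

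## 1 INTRODUCTION

We consider players who repeatedly choose actions from closed convex sets, each observing one gradient of their own cost per round. The costs stay fixed for a while and then change without warning. All the games are monotone and share a Nash equilibrium.

Our questions are the following. How long must the games last for a one-gradient algorithm to converge? Does the answer depend on whether the algorithm uses reflection or optimism?

### 1.1 BACKGROUND

The starting point is *Similarity and separation of last-iterate convergence between optimism and reflected algorithms in time-varying games*, cited below as [S]. It proves that RG and its accelerated version (ARG) diverge in a bilinear game whose sign flips in every round. It also proves that the optimistic gradient (OG) algorithm has square-summable residuals in every sequence of monotone Lipschitz games with a common equilibrium.

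That OG algorithm evaluates the current game twice per round, whereas RG evaluates it once. At one evaluation per round, reflection and optimism are the same algorithm in unconstrained games. A separation at equal cost must therefore come from the constraints.

### 1.2 RELATED WORKS

#### 1.2.1 Previous research on one-gradient algorithms

RG is due to Malitsky (2015), and the past extra gradient (PEG) algorithm to Popov (1980). The forward-reflected-backward (FRB) algorithm of Malitsky & Tam (2020) is, despite its name, an optimistic method: it is OG with the old gradient stored. Hsieh et al. (2019) analyse the three together. In a fixed constrained game, PEG and RG have the same last-iterate rate $O(1/\sqrt T)$ (Cai et al. (2022); Cai & Zheng (2023)). We use the potential function of Cai & Zheng, as [S] does.

#### 1.2.2 Previous research on time-varying games

Feng et al. (2023; 2024) show that optimism can fail in games of period two. The positive results for RG in [S] require summable perturbations, which excludes infinitely many changes of a fixed size.

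The closest upper bound is that of Anagnostides et al. (2023), who build on Zhang et al. (2022). For PEG in bilinear games with matrices $A_t$ on compact sets, they bound the sum of squared equilibrium gaps by

$$O\Big(1+\mathcal V+\sum_t\|A_{t+1}-A_t\|^2\Big). \tag{1}$$

Here $\mathcal V$ measures the path length and total error of a sequence of approximate equilibria. This bound charges a constant for each change of constant size. Harris et al. (2023) study games repeated in blocks whose boundaries the players know.

Dwell-time conditions are classical for switched systems (Hespanha & Morse (1999)). Sufficient conditions of this kind are known for proximal dynamics in network games (Cenedese et al. (2018)) and for strongly monotone games (Ochoa et al. (2023)). We know of no earlier exact condition for the algorithms considered here.

### 1.3 OUR CONTRIBUTIONS

- For RG, we prove (1) with each squared jump divided by the duration of the preceding game, in all monotone Lipschitz games (Theorem 1). For $K$ equally spaced changes in $T$ rounds, the variation term falls from $K$ to $K^2/T$.
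- The resulting condition $\sum_k1/m_k<\infty$ is necessary, for RG and for every finite-memory linear extrapolation rule (Theorem 2).
- Without constraints, the critical duration is exactly five rounds (Theorem 3).
- PEG, FRB and ARG fail however sparse the changes are. The obstruction for PEG extends to arbitrary deterministic choices of feasible query points (Theorem 4 and Proposition 1).
- If the players may jointly reject a step, two rounds per game suffice (Proposition 2).

**Table 1.** Schedules of changes tolerated in constrained games (Definition 2).

| ALG | GRADIENTS PER ROUND | TOLERATED SCHEDULES |
|---|---|---|
| OG | 2 | all (proof of Theorem 6 in [S]) |
| RG | 1 | exactly those with $\sum_k 1/m_k<\infty$ |
| PEG, FRB, ARG | 1 | none |
| FRB with a joint test | 1 | all with $m_k\ge2$ for every $k$ |

**Remark 1.** Suppose a new game pushes a resting player from $x>0$ to the boundary point $0$. In the first round, the opponent receives a misleading gradient proportional to $x$. RG next queries $-x$, which cancels this error exactly, and no feasible query can do so. If the player was still moving, an error proportional to the last step remains. The duration of the previous game controls that step.

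Section 2 gives the model, Section 3 treats RG, and Section 4 treats the other algorithms. Complete proofs are in the appendices.

## 2 PRELIMINARIES

### 2.1 NOTATIONS

The set $\mathcal Z\subseteq\mathbb R^n$ is the product of the players' closed convex action sets. Its projection is $\Pi$ and its normal cone is $N_{\mathcal Z}$. We identify a game with the vector $F$ of the players' gradients, assumed monotone and $L$-Lipschitz on $\mathbb R^n$. The step size is $\eta$, and

$$\ell=\eta L,\qquad d_t=z_{t+1}-z_t .$$

### 2.2 MODEL OF TIME-VARYING GAMES

**Definition 1.** A *schedule* partitions the rounds $0,1,2,\dots$ into consecutive finite blocks $\{s_k,\dots,e_k\}$ of lengths $m_k$, $k\ge1$. A sequence of games $(F_t)$ *follows* it if $F_t$ is constant on each block. Adjacent blocks may carry the same game.

The size $\lambda_k\le 2L$ of the $k$-th change is the Lipschitz constant of $F_{e_k+1}-F_{e_k}$. In bilinear games it is the spectral norm of the change of matrix.

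### 2.3 NASH EQUILIBRIA AND TANGENT RESIDUAL

For $z\in\mathcal Z$, put

$$r_F(z)=\min_{v\in N_{\mathcal Z}(z)}\|F(z)+v\|,\qquad \operatorname{gap}_F(z)=\sup_{z'\in\mathcal Z}\langle F(z),z-z'\rangle .$$

Both vanish exactly at Nash equilibria. The tangent residual $r_F$ is lower semicontinuous, because $N_{\mathcal Z}$ has a closed graph. We write $r_t=r_{F_t}(z_{t+1})$ for the residual of the feasible point produced in round $t$.

**Definition 2.** Fix $L$ and $\eta$. An algorithm *tolerates* a schedule if $r_t\to0$ for every $\mathcal Z$, every initialization in $\mathcal Z$, and every sequence of games that follows the schedule and has a common equilibrium.

### 2.4 LEARNING ALGORITHMS

Most of our algorithms choose a query $\hat z_t$ and set

$$z_{t+1}=\Pi\big(z_t-\eta F_t(\hat z_t)\big). \tag{2}$$

- **RG** uses $\hat z_t=2z_t-z_{t-1}$.
- An **extrapolation rule** uses $\hat z_t=z_t+\sum_{j=1}^M c_jd_{t-j}$, with fixed real coefficients. RG is the case $M=c_1=1$.
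- **PEG** uses $\hat z_t=\Pi(z_t-\eta F_{t-1}(\hat z_{t-1}))$, with $\hat z_0=z_0$.

**FRB** sets $z_{t+1}=\Pi(z_t-2\eta F_t(z_t)+\eta F_{t-1}(z_{t-1}))$. **ARG** sets, for $t\ge1$,

$$\hat z_t=2z_t-z_{t-1}+\tfrac{z_0-z_t}{t+1}-\tfrac{z_0-z_{t-1}}{t},\qquad z_{t+1}=\Pi\big(z_t-\eta F_t(\hat z_t)+\tfrac{z_0-z_t}{t+1}\big).$$

## 3 CONVERGENCE RESULTS OF THE RG ALGORITHM

### 3.1 CONSTRAINED CASE: SUFFICIENCY

Define

$$W_T=\sum_{k:\,e_k<T}\frac{\lambda_k^2}{m_k},\qquad Q_T=\sum_{t=0}^T\big(\eta^2r_t^2+\|d_t\|^2\big).$$

**Theorem 1.** *Run RG from $z_{-1},z_0\in\mathcal Z$ with $\ell\le1/8$.*

*(a) Let $z^*$ be an equilibrium of $F_0,\dots,F_T$, and let $H^2=\|z_0-z^*\|^2+\|d_{-1}\|^2$. Then*

$$\|z_{T+1}-z^*\|^2\le3H^2e^{35\eta^2W_T},\qquad Q_T\le48H^2e^{35\eta^2W_T}.$$

*(b) Let $\mathcal Z$ have diameter $D$, with no common equilibrium assumed. For any $p_0,\dots,p_T\in\mathcal Z$,*

$$Q_T\le24\Big(4D^2+3D\sum_{t<T}\|p_{t+1}-p_t\|+2\eta\sum_{t\le T}\operatorname{gap}_{F_t}(p_t)+32\eta^2D^2W_T\Big).$$

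*If $T$ is the $j$-th round of its block, both bounds on $Q_T$ also hold for $j\eta^2r_T^2$.*

*Proof sketch.* After summation by parts, a change costs a multiple of $\lambda_k\|d_{e_k}\|$. The last-iterate potential shows that the preceding block has dissipated a multiple of $m_k\|d_{e_k}\|^2$. The net cost is of order $\lambda_k^2/m_k$. Appendix B gives the full proof.

The gap at the action held before round $t$ satisfies

$$\operatorname{gap}_{F_t}(z_t)\le Dr_t+\big(LD+\sup\nolimits_{\mathcal Z}\|F_t\|\big)\|d_t\|.$$

Hence part (b) gives (1) for RG, with $W_T$ in place of $\sum_k\lambda_k^2$.

**Corollary 1.** *Let $\ell\le1/8$ and $\sum_k1/m_k<\infty$. If the games come from a finite family with a common equilibrium, the RG iterates converge to a common equilibrium of the games that occur infinitely often.*

### 3.2 CONSTRAINED CASE: NECESSITY

**Theorem 2.**

*(a) Let $\eta>0$ be arbitrary. If an extrapolation rule tolerates a schedule, then*

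$$\sum_jc_j=1\qquad\text{and}\qquad\sum_k\frac1{m_k}<\infty .$$

*(b) There is an absolute constant $c>0$ with the following property. For $\ell\le1/8$, every schedule and every $K$, there are an initialization and a sequence of games following the schedule for which RG has $r_t\ge L/12$ in at least*

$$c\,\ell^2\Big(\sum_{k\le K}\frac1{m_k}-2\Big)$$

*rounds of the first $K$ blocks.*

*All the counterexamples are convex-concave zero-sum games on $[0,1]^2$ with common equilibrium $0$.*

*Proof sketch.* A slow rotation lifts the iterate off the boundary. A second rotation, lasting $m$ rounds, returns it at speed about $\theta/m$. Together they change its distance from the equilibrium by $O(\theta^2/m)$. A third game turns the arrival speed into a gain of order $\ell\theta/m$, which dominates when $\theta$ is small. Appendix C gives the full proof.

Together, Theorems 1 and 2 answer our first question:

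> **For $\ell\le1/8$, RG tolerates a schedule if and only if $\sum_k1/m_k<\infty$.**

For fixed $L$ and $\eta$, its worst-case $\sum r_t^2$ over $K$ blocks on the square, given a common equilibrium, is $\Theta(1+\sum_{k\le K}1/m_k)$. The construction also extends the periodic counterexample of [S] to arbitrarily slow changes.

**Corollary 2.** *For every $\eta>0$ and $m\ge3$, there are three $2\times2$ zero-sum games with a unique common equilibrium such that RG has a nonconstant periodic orbit when they are played cyclically, $m$ rounds each.*

### 3.3 UNCONSTRAINED CASE

**Theorem 3.** *Let $\mathcal Z=\mathbb R^n$.*

*(a) If $\ell\le1/50$, all $m_k\ge5$, and the games have a common equilibrium, then RG satisfies $\sum_t\eta^2r_t^2\le80H^2$, with $H$ as in Theorem 1.*

*(b) For every $\eta>0$, RG diverges exponentially from some initialization when the zero-sum games $Lxy$ and $-Lxy$ alternate in blocks of four rounds.*

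*Proof sketch.* Each round dissipates about one squared step, and each change costs at most about four. At duration four, a term of order $\ell^4$ decides in favour of divergence. Appendix D gives the full proof.

## 4 CONVERGENCE RESULTS OF THE OPTIMISTIC AND ARG ALGORITHMS

Throughout this section, $\ell\le1/8$.

### 4.1 FAILURE ON EVERY SCHEDULE

On $\mathcal Z=[0,1]^2$, let $\theta=\ell/2$ and

$$A(x,y)=\frac{L(x-\theta y)}{1+\theta^2}\,(1,-\theta),\qquad B(x,y)=L\,(y,-x).$$

In $A$ the players share a convex quadratic cost, and the equilibria form the segment $x=\theta y$. The game $B$ is the zero-sum game $Lxy$, whose equilibria form the segment $x=0$. The origin is their only common equilibrium.

**Theorem 4.** *Fix any schedule and let $z_0=(0,1)$.*

*(a) Let the blocks carry $A,B,A,B,\dots$. Then PEG is at $(0,1)$ at the start of every $A$-block, and $r_t\ge L\ell/3$ in that round.*

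*(b) Consider (2) with any deterministic choice of $\hat z_t\in\mathcal Z$ that depends on the schedule and on $F_0,\dots,F_{t-1}$. For some sequence in $\{A,B\}$ following the schedule, $r_t+\|\hat z_t-z_t\|$ does not tend to zero.*

*Proof sketch.* The game $A$ draws the iterate to its segment, at a relative loss of about $\theta^2$ in $y$. The first round of $B$ gains about $2\theta^2$, and later feasible queries cannot undo the gain. Appendix E gives the full proof.

For example, take $m_k=k^2$ in part (a). PEG returns to its starting point forever, while RG converges to the common equilibrium by Corollary 1. RG also satisfies $r_t+\|\hat z_t-z_t\|\to0$ on every admissible sequence for this schedule. By part (b), no deterministic rule of the form (2) achieves this without querying outside $\mathcal Z$.

**Proposition 1.** *Neither FRB nor ARG tolerates any schedule.*

### 4.2 A REPAIR USING A JOINT TEST

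Start from $v_0\in\mathcal Z$ and $g_{-1}=0$. Set $z_t=\Pi(v_t-g_{t-1})$, $g_t=\eta F_t(z_t)$, and

$$v_{t+1}=\begin{cases}z_t+g_{t-1}-g_t,&\text{if }\|g_t-g_{t-1}\|\le\frac12\|v_t-z_t\|,\\ v_t,&\text{otherwise.}\end{cases}$$

This is FRB guarded by the relative-error test of Solodov & Svaiter (1999). The test uses norms over all players, so the dynamics are no longer uncoupled.

**Proposition 2.** *If all $m_k\ge2$ and $z^*$ is a common equilibrium, then $\sum_t\eta^2r_t^2\le33\|v_0-z^*\|^2$.*

Both propositions are proved in Appendix F.

## 5 CONCLUSION

With one gradient per round, reflection tolerates infinitely many changes of a constrained game, and the standard optimistic algorithms do not. The exact condition for reflection is $\sum_k1/m_k<\infty$.

We have not optimized the step-size constants. We also leave open whether some uncoupled algorithm, outside the classes of Theorems 2 and 4, tolerates all schedules whose blocks exceed a fixed length.

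## REFERENCES

[S] Anonymous. Similarity and separation of last-iterate convergence between optimism and reflected algorithms in time-varying games. Manuscript.

I. Anagnostides, I. Panageas, G. Farina, T. Sandholm. On the convergence of no-regret learning dynamics in time-varying games. NeurIPS, 2023. arXiv:2301.11241.

Y. Cai, A. Oikonomou, W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. NeurIPS, 2022.

Y. Cai, W. Zheng. Accelerated single-call methods for constrained min-max optimization. ICLR, 2023.

C. Cenedese, Y. Kawano, S. Grammatico, M. Cao. Towards time-varying proximal dynamics in multi-agent network games. arXiv:1811.04391, 2018.

L. Elsner, I. Koltracht, M. Neumann. Convergence of sequential and asynchronous nonlinear paracontractions. Numer. Math. 62, 1992.

Y. Feng, H. Fu, Q. Hu, P. Li, I. Panageas, B. Peng, X. Wang. On the last-iterate convergence in time-varying zero-sum games: extra gradient succeeds where optimism fails. NeurIPS, 2023.

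Y. Feng, P. Li, I. Panageas, X. Wang. Last-iterate convergence separation between extra-gradient and optimism in constrained periodic games. UAI, 2024.

K. Harris, I. Anagnostides, G. Farina, M. Khodak, Z. S. Wu, T. Sandholm. Meta-learning in games. ICLR, 2023.

J. Hespanha, A. S. Morse. Stability of switched systems with average dwell-time. CDC, 1999.

Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. On the convergence of single-call stochastic extra-gradient methods. NeurIPS, 2019.

Y. Malitsky. Projected reflected gradient methods for monotone variational inequalities. SIAM J. Optim. 25, 2015.

Y. Malitsky, M. Tam. A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim. 30, 2020.

D. Ochoa, N. Espitia, J. Poveda. Prescribed-time control in switching systems with resets: a hybrid dynamical systems approach. arXiv:2308.16368, 2023.

L. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. Math. Notes 28, 1980.

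M. Solodov, B. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal. 7, 1999.

M. Zhang, P. Zhao, H. Luo, Z.-H. Zhou. No-regret learning in time-varying zero-sum games. ICML, 2022.

## A ADDITIONAL LEMMAS

Write $\Delta_t=d_t-d_{t-1}$ and $S_T=\sum_{t=-1}^T\|d_t\|^2$. For RG, $z_{t+1}-\hat z_t=\Delta_t$.

**Lemma 1.** *For RG with $\ell\le1/8$, if $T$ is the $j$-th round of its block, then*

$$\sum_{t\le T}\eta^2r_t^2\le2S_T,\qquad j\eta^2r_T^2\le2S_T,\qquad \sum_{k:\,e_k\le T}m_k\|d_{e_k}\|^2\le4S_T .$$

*Proof.* Let $h_t=\eta F_t(z_{t+1})-\eta F_t(\hat z_t)$ and $q_t=h_t-d_t$. Then $\|h_t\|\le\ell\|\Delta_t\|$, and (2) gives $q_t\in\eta F_t(z_{t+1})+N_{\mathcal Z}(z_{t+1})$. The potential of Cai & Zheng (2023) is

$$P_t=\|q_t\|^2+\|h_t\|^2 .$$

It satisfies $\eta^2r_t^2\le P_t$ and $\|d_t\|^2\le2P_t$. Since $\sum_{t\le T}\|h_t\|^2\le S_T/16$, Minkowski's inequality gives $\sum_{t\le T}P_t\le(\frac{25}{16}+\frac1{16})S_T\le2S_T$.

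All three claims follow once $P_t$ is nonincreasing within a block, which we verify for completeness. If $F_t=F_{t-1}$, monotonicity gives $\langle q_t-q_{t-1},d_t\rangle\ge0$. Hence

$$\|q_{t-1}\|^2-\|q_t\|^2\ge\|q_t-q_{t-1}\|^2-2\langle q_t-q_{t-1},h_t\rangle=\|\Delta_t+h_{t-1}\|^2-\|h_t\|^2 .$$

Therefore

$$P_{t-1}-P_t\ge\|\Delta_t+h_{t-1}\|^2+\|h_{t-1}\|^2-2\|h_t\|^2\ge(\tfrac12-2\ell^2)\|\Delta_t\|^2\ge0.\qquad\square$$

**Lemma 2.** *For RG and $p_t\in\mathcal Z$, let $u_t=\eta F_t(\hat z_t)-\eta F_t(p_t)$ and $\varepsilon_t=\operatorname{gap}_{F_t}(p_t)$. Then*

$$\|z_{t+1}-p_t\|^2\le\|z_t-p_t\|^2-\|d_t\|^2-2\langle u_t,\Delta_t\rangle+2\eta\varepsilon_t .$$

*Proof.* The projection inequality gives

$$\|z_{t+1}-p_t\|^2\le\|z_t-p_t\|^2-\|d_t\|^2-2\langle u_t+\eta F_t(p_t),z_{t+1}-p_t\rangle .$$

Now use $\langle F_t(p_t),z_{t+1}-p_t\rangle\ge-\varepsilon_t$ and $\langle u_t,\hat z_t-p_t\rangle\ge0$. $\square$

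## B PROOFS OF THEOREM 1 AND COROLLARY 1

### B.1 THE ENERGY ESTIMATE

In part (a), take $p_t=z^*$ and $E_T=0$. In part (b), put

$$E_T=3D\sum_{t<T}\|p_{t+1}-p_t\|+2\eta\sum_{t\le T}\varepsilon_t .$$

In both parts, let $\rho_t=\|z_{t+1}-p_t\|$ and $H^2=\|z_0-p_0\|^2+\|d_{-1}\|^2$. Summation by parts gives

$$-2\sum_{t=0}^T\langle u_t,\Delta_t\rangle=2\langle u_0,d_{-1}\rangle-2\langle u_T,d_T\rangle+2\sum_{t<T}\langle u_{t+1}-u_t,d_t\rangle .$$

The first term on the right is at most $2\ell(\|z_0-p_0\|+\|d_{-1}\|)\|d_{-1}\|\le H^2$. Since $\|u_T\|\le\ell(\rho_T+\|d_T\|+\|d_{T-1}\|)$, the second is at most

$$\tfrac\ell2\rho_T^2+2\ell\big(2\|d_T\|+\|d_{T-1}\|\big)\|d_T\| .$$

For the third, write

$$\begin{aligned}(u_{t+1}-u_t)/\eta={}&[F_{t+1}(\hat z_{t+1})-F_{t+1}(z_{t+1})]+[F_t(z_{t+1})-F_t(\hat z_t)]\\&+[(F_{t+1}-F_t)(z_{t+1})-(F_{t+1}-F_t)(p_t)]\\&+[F_{t+1}(p_t)-F_{t+1}(p_{t+1})].\end{aligned}$$

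The first two brackets have total norm at most $L(2\|d_t\|+\|d_{t-1}\|)$. The third vanishes unless $t=e_k$, when its norm is at most $\lambda_k\rho_t$.

The fourth bracket appears only in part (b), where it contributes at most $2\ell D\|p_{t+1}-p_t\|$. Changing the comparator in the telescoping sum costs a further $2D\|p_{t+1}-p_t\|$. Both are covered by $E_T$.

Finally,

$$\sum_{t=0}^T2\ell(2\|d_t\|+\|d_{t-1}\|)\|d_t\|\le6\ell S_T\le\tfrac34S_T .$$

Sum Lemma 2 over $t\le T$ and add $\|d_{-1}\|^2$ to both sides. The bounds above give

$$\tfrac{15}{16}\rho_T^2+\tfrac14S_T\le2H^2+E_T+2\eta\sum_{e_k<T}\lambda_k\rho_{e_k}\|d_{e_k}\| .$$

By Young's inequality,

$$2\eta\lambda_k\rho_{e_k}\|d_{e_k}\|\le\frac{m_k}{32}\|d_{e_k}\|^2+\frac{32\eta^2\lambda_k^2}{m_k}\rho_{e_k}^2 .$$

Lemma 1 bounds the sum of the first terms by $S_T/8$. Thus

$$\tfrac{15}{16}\rho_T^2+\tfrac18S_T\le U_T:=2H^2+E_T+32\eta^2\sum_{e_k<T}\frac{\lambda_k^2}{m_k}\rho_{e_k}^2 . \tag{3}$$

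### B.2 FINAL PROOF

By Lemma 1, both $Q_T$ and $j\eta^2r_T^2$ are at most $3S_T\le24U_T$. Part (b) follows from $H^2\le2D^2$ and $\rho_t\le D$.

In part (a), $U_t$ changes only between $t=e_k$ and $t=e_k+1$. Applying (3) at time $e_k$ gives

$$U_{e_k+1}\le(1+35\eta^2\lambda_k^2/m_k)\,U_{e_k}.$$

Hence $U_T\le2H^2e^{35\eta^2W_T}$, and (3) proves both claims. $\square$

### B.3 PROOF OF COROLLARY 1

We adapt the cluster-point argument for paracontractions (Elsner et al. (1992)). By Theorem 1, the iterates are bounded and $r_t,d_t\to0$. Let $\bar z$ be a cluster point. By lower semicontinuity there is $\gamma>0$ such that $r_F\ge\gamma$ within distance $\gamma$ of $\bar z$, for each game $F$ of the family that does not have $\bar z$ as an equilibrium.

Put $C^2=3\exp(140\ell^2(1+\sum_k1/m_k))$ and $H_s^2=\|z_s-\bar z\|^2+\|d_{s-1}\|^2$. Choose $s$ with $CH_s<\gamma/2$, and so large that $r_t<\gamma$ and $\|d_t\|<\gamma/2$ for all $t\ge s$.

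Suppose $z_s,\dots,z_t$ lie within $CH_s$ of $\bar z$. Then $z_{s+1},\dots,z_{t+1}$ lie within $\gamma$ of it, so $\bar z$ is an equilibrium of $F_s,\dots,F_t$. Apply Theorem 1(a) from time $s$, with a shortened first block. It gives $\|z_{t+1}-\bar z\|\le CH_s$.

By induction, all later iterates stay within $CH_s$ of $\bar z$, and $\bar z$ is an equilibrium of every later game. Since $H_s$ can be chosen arbitrarily small, $z_t\to\bar z$. $\square$

## C PROOFS OF THEOREM 2 AND COROLLARY 2

Fix an extrapolation rule and let $\Gamma=1+\sum_j|c_j|$. The rule is *at rest* at time $t$ if $z_{t-M}=\dots=z_t$. Constants in $O(\cdot)$ depend only on the rule. In this appendix,

$$\theta=\theta_0\min\{\ell,1/\ell\},$$

where $\theta_0>0$ is sufficiently small in terms of the rule alone.

On $[0,1]^2$, let $G[a,b]$ be the game with $\eta F(x,y)=(a-by,\,bx)$, where $a\ge0$ and $|b|\le\ell$. It is the $2\times2$ zero-sum game with cost $(ax-bxy)/\eta$, and the origin is an equilibrium. The update is

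$$x_{t+1}=\Pi_{[0,1]}(x_t-a+b\hat y_t),\qquad y_{t+1}=\Pi_{[0,1]}(y_t-b\hat x_t).$$

The zero game $G[0,0]$ brings the rule to rest in $M$ rounds.

### C.1 TWO BASIC MOVES

**Rotation.** Start at rest at $z_0=(0,Y)$, with $0<Y\le\frac12$. Play games $G[0,b_t]$ with $\sum_t|b_t|\le3M\theta$. With or without the projections,

$$\|d_t\|\le|b_t|\,\|\hat z_t\|,\qquad \|\hat z_t-z_0\|\le\Gamma\sum_{i<t}\|d_i\| .$$

For $\theta\le1/(15M\Gamma)$, induction gives $\|\hat z_t-z_0\|\le Y/4$, and so

$$\tfrac34Y\le\hat y_t\le\tfrac54Y,\qquad\|d_t\|\le\tfrac54|b_t|Y,\qquad\|z_t-z_0\|\le4M\theta Y. \tag{4}$$

An unprojected step is orthogonal to $\hat z_t$. It therefore changes $\|z_t\|^2$ by $\|d_t\|^2-2\sum_jc_j\langle d_t,d_{t-j}\rangle$. If no projection is active before time $\tau$, then

$$\big|\|z_\tau\|^2-Y^2\big|\le2\Gamma\sum_{t<\tau}\|d_t\|^2 . \tag{5}$$

**Pinning.** Suppose $z_{N-M},\dots,z_N$ lie within $4M\theta Y$ of $(0,Y)$. From time $N$, play $G[1+\ell\Gamma,b]$ for at least $2M+1$ rounds.

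Since $|\hat y_t|\le\Gamma$, we have $x_t=0$ for $t>N$, and hence $\hat x_t=0$ for $t>N+M$. The total movement of $y$ is $O(\ell\theta Y)$, so $y$ is never clipped. Summing $\hat x_t$ over $t\ge N$ telescopes, and the rule comes to rest at

$$(0,\;y_N+b\xi),\qquad \xi=\sum_{j=1}^Mc_jx_{N-j}-x_N . \tag{6}$$

We are free to choose $b\in[-\ell,\ell]$.

### C.2 ONE CYCLE

**Lemma 3.** *Let $c_M\neq0$, $m\ge M$ and $n\ge m/2$. Let $0<Y\le\frac12$ and $|Y'-Y|\le\theta^2Y/m$. There are three games $G[a,b]$ which, played for $n$, $m$ and at least $2M+1$ rounds, take the rule from rest at $(0,Y)$ to rest at $(0,Y')$.*

*Proof.* Put $\mu=m-M+1\ge m/M$. Play $G[0,\theta/n]$ for $n$ rounds, then $G[0,-\beta/\mu]$ for $m$ rounds, with $\beta\in[\theta/2,2\theta]$. The bounds (4) apply.

First ignore the projections. The coordinate $x$ increases to $x_n\in[\frac34\theta Y,\frac54\theta Y]$. Over the next $\mu$ rounds it decreases by an amount in $[\frac34\beta Y,\frac54\beta Y]$. At time $\tau=n+\mu$ it is therefore positive for $\beta=\theta/2$ and negative for $\beta=2\theta$. By continuity, choose $\beta$ with $x_\tau=0$.

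This trajectory stays in the square up to time $\tau$, so it is the true trajectory. By (4) and (5),

$$|y_\tau^2-Y^2|\le2\Gamma\cdot\tfrac{25}{16}Y^2\Big(\frac{\theta^2}n+\frac{4\theta^2}\mu\Big),$$

which gives $y_\tau=Y+O(\theta^2Y/m)$.

In the remaining $M-1$ rounds, $x$ stays at $0$ and $\hat x_t=O(\theta Y/m)$. Thus $y$ moves by $O(\theta^2Y/m^2)$. At time $N=n+m$ we obtain

$$y_N=Y+O(\theta^2Y/m),\qquad|\xi|=|c_M|\,x_{\tau-1}\ge\tfrac38|c_M|\,\theta Y/m .$$

For small $\theta_0$, we have $\ell|\xi|\ge|Y'-y_N|$. Pin with $b=(Y'-y_N)/\xi$ and apply (6). $\square$

Corollary 2 is the case of RG with $n=m$ and $Y'=Y$. The equilibria of the first two games are the segments $y=0$ and $x=0$, so the origin is the only common one.

### C.3 TURNING DISTANCE INTO RESIDUAL

Let $\kappa=\min\{\ell,1/(4\Gamma)\}$. The *test game* has $\eta F(x,y)=(0,\kappa(y-\frac38)_+)$. It is convex-concave and zero-sum, and the origin is an equilibrium. From rest at $(0,\frac12)$, its first round has

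$$\eta r_t=\kappa(1-\kappa)/8\ge\kappa/12 . \tag{7}$$

While it is played, $x=0$ and $y$ is nonincreasing. Its largest step $\delta$ satisfies $\delta\le\kappa(\frac18+\Gamma\delta)$, so $\delta\le\kappa/6$. A step is nonzero only if $\hat y_t>\frac38$, and then $y_{t+1}\ge\frac38-\Gamma\delta\ge\frac13$.

Hence one block of the test game, followed by the zero game, leaves the rule at rest at $(0,Y)$ with $Y\in[\frac13,\frac12]$.

### C.4 FINAL PROOF

Start at rest at $(0,\frac12)$. If $\sum_jc_j=1$, delete trailing zero coefficients so that $c_M\ne0$.

**Case 1: $\sum_jc_j=1$ and all $m_k\ge M$.** Call $k\ge2$ *good* if $m_{k-1}\ge m_k/2$. Every other $k\ge2$ has $1/m_k<1/(2m_{k-1})$. Therefore

$$\sum_{\text{good }k\le K}\frac1{m_k}\ge\frac12\sum_{k\le K}\frac1{m_k}-1 .$$

Select the good $k\le K$ in the residue class modulo $2M+3$ with the largest sum $\sigma$ of the $1/m_k$. For each selected $k$, reserve the blocks $k-1,\dots,k+2M+1$. These groups are disjoint. Play the zero game outside them.

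At the start of each group, the rule rests at $(0,Y)$ with $Y\in[\frac13,\frac12]$.

- If $Y=\frac12$, play the test game for one block and then the zero game.
- Otherwise, apply Lemma 3 with $n=m_{k-1}$, $m=m_k$ and $Y'=\min\{\frac12,(1+\theta^2/m_k)Y\}$.

Each cycle that stops short of $\frac12$ raises $Y$ by at least $\theta^2/(3m_k)$. A test and the cycles before the next test therefore use at most $\theta^{-2}+2$ of the sum $\sigma$. So there are at least $\sigma/(\theta^{-2}+2)$ tests in the first $K$ blocks.

For RG with $\ell\le1/8$, we have $M=1$, $\theta=\theta_0\ell$ and $\kappa=\ell$. With (7), this proves part (b).

If $\sum_k1/m_k=\infty$, select a residue class whose good indices have an infinite sum. There are then infinitely many tests, so $r_t\not\to0$. Finitely many blocks shorter than $M$ can be skipped by playing the zero game.

For the remaining cases, start from rest at $(0,Y)$. Play $G[0,\theta/n]$ for one block, of length $n$, and then the zero game. By (4) and (5), the rule comes to rest at $(x,y)$ with

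$$x\ge\tfrac34\theta Y,\qquad y=Y+O(\theta^2Y).$$

**Case 2: $\sum_jc_j\neq1$.** Pinning from this point has $\xi=(\sum_jc_j-1)x$.

**Case 3: $\sum_jc_j=1$ and infinitely many blocks are shorter than $M$.** Wait for such a block, of length $m$. Play $G[a,0]$ in it, and then pin. Let $s=\sum_jc_j\min\{j,m\}$.

The choice $a=x/m$ gives $\xi=as$. If $m\ge2$, the choice $a=x/(m-1)$ gives $\xi=a(s-1)$. If $m=1$, then $s=1$. So some choice has $|\xi|\ge x/(2M)$.

In Cases 2 and 3, $|\xi|/(\theta Y)$ is bounded below by a positive constant depending only on the rule. For small $\theta_0$, (6) lets us reach rest at height $\min\{\frac12,(1+\theta^2)Y\}$. Repeat this forever, playing the test game whenever $Y=\frac12$. Then (7) holds infinitely often, which completes part (a). $\square$

## D PROOF OF THEOREM 3

**(a)** With $p_t=z^*$ we have $u_t=-d_t$, and Lemma 2 becomes

$$\|z_{t+1}-z^*\|^2\le\|z_t-z^*\|^2+\|\Delta_t\|^2-\|d_{t-1}\|^2 .$$

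Let $T=e_K$, and put

$$I=\sum_{k\le K}\sum_{t=s_k+1}^{e_k}\|\Delta_t\|^2,\qquad J=\sum_{k\le K}\big(\|d_{s_k}\|^2+\|d_{e_k}\|^2\big).$$

Inside a block, $\|\Delta_t\|\le\ell\|2d_{t-1}-d_{t-2}\|$, so $I\le9\ell^2S_T$. In first rounds, use $\|\Delta_t\|^2\le2\|d_t\|^2+2\|d_{t-1}\|^2$. Summation gives

$$S_T\le2H^2+2J+I .$$

For a block $\{s,\dots,e\}$ of length at least five, compare

$$\big(d_s,\,d_s,\,\tfrac{d_s}{\sqrt2},\,\tfrac{d_e}{\sqrt2},\,d_e,\,d_e\big)\quad\text{and}\quad\big(d_s,\,d_{s+1},\,\tfrac{d_{s+2}}{\sqrt2},\,\tfrac{d_{e-2}}{\sqrt2},\,d_{e-1},\,d_e\big).$$

The second vector has squared norm at most $\sum_{t=s}^e\|d_t\|^2$. Their difference has squared norm at most $2\sum_{t=s+1}^e\|\Delta_t\|^2$. Minkowski's inequality over all blocks gives $\sqrt{5J/2}\le\sqrt{S_T}+\sqrt{2I}$. For $\ell\le1/50$,

$$2J+I\le\Big[\tfrac45(1+3\sqrt2\,\ell)^2+9\ell^2\Big]S_T\le0.95\,S_T .$$

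Thus $S_T\le40H^2$, and Lemma 1 finishes the proof.

**(b)** With $w=x+iy$, RG reads $w_{t+1}=(1+2\zeta)w_t-\zeta w_{t-1}$, where $\zeta=\pm i\ell$. Four steps have the matrix

$$R=\begin{pmatrix}1+2\zeta&-\zeta\\1&0\end{pmatrix}^{4}=\begin{pmatrix}\phi_4&-\zeta \phi_3\\\phi_3&-\zeta \phi_2\end{pmatrix},$$

where

$$\phi_2=1+3\zeta+4\zeta^2,\quad \phi_3=1+4\zeta+8\zeta^2+8\zeta^3,\quad \phi_4=1+5\zeta+13\zeta^2+20\zeta^3+16\zeta^4 .$$

One period has the matrix $\bar RR$. Its determinant is $\ell^8$, and its trace is

$$|\phi_4|^2+\ell^2|\phi_2|^2=(1-\ell^2+\ell^4-16\ell^6+256\ell^8)+(\ell^2+\ell^4+16\ell^6)=1+2\ell^4+256\ell^8 .$$

Its characteristic polynomial is real and equals $-2\ell^4-255\ell^8<0$ at $1$. It therefore has a root greater than $1$. Take $(w_0,w_{-1})$ to be a corresponding eigenvector. $\square$

## E PROOF OF THEOREM 4

**(a)** Let $\bar x=\theta/(1+\theta^2)$. On the segment $\{(x,1-\theta x):0\le x\le\bar x\}$ we have $\eta A=\ell(x-\bar x)(1,-\theta)$. Suppose an $A$-block begins with $z_t=\hat z_t=(0,1)$. Along this segment, PEG reads

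$$x_{t+1}=x_t+\ell(\bar x-\hat x_t),\qquad\hat x_{t+1}=x_t+2\ell(\bar x-\hat x_t).$$

These updates preserve $0\le x_t\le\hat x_t\le\bar x$, so the iterates and queries stay on the segment. The first new iterate is interior to the square and has residual $L(1-\ell)\theta/\sqrt{1+\theta^2}\ge L\ell/3$.

In the first round of the following $B$-block,

$$x_t-\ell\hat y_t\le\frac{\theta-\ell}{1+\theta^2}<0,\qquad y_t+\ell\hat x_t\ge1+(\ell-\theta)x_t\ge1 .$$

Thus $z_{t+1}=(0,1)$. On the square, the first coordinate of $B$ is nonnegative and the second is nonpositive. All further iterates and queries therefore equal $(0,1)$, up to and including those at the start of the next block. Induction proves the claim.

**(b)** Suppose that $r_t+\|\hat z_t-z_t\|\to0$ for every sequence in $\{A,B\}$ following the schedule. Consider a block start with $z_t=(0,y)$ and $y\ge\theta$, as at time $0$.

Continue with $A$ forever. The unprojected step preserves $q=\theta x+y$. Clipping at $0$ increases $q$, and clipping at $1$ leaves $q\ge\theta$. Hence $q\ge\theta$ throughout. By the assumption, compactness and lower semicontinuity,

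$$x_t=\theta y_t+o(1),\qquad \hat z_t=z_t+o(1),\qquad y_t\ge\frac{\theta}{1+\theta^2}-o(1).$$

At a sufficiently late block start $t$, switch to $B$. The query $\hat z_t$ is unaffected, and

$$x_t-\ell\hat y_t=-\theta y_t+o(1)<0,\qquad y_t+\ell\hat x_t=(1+2\theta^2)y_t+o(1)>\theta .$$

Since the queries are feasible, $x$ cannot increase and $y$ cannot decrease during the rest of this block. The next block again starts at some $(0,y)$ with $y\ge\theta$.

Repeating the construction gives one sequence with infinitely many rounds in which $A$ is played from such a point. In these rounds $z_t-\eta A(z_t)\in\mathcal Z$. The assumption $\hat z_t-z_t\to0$ then yields

$$x_{t+1}-\theta y_{t+1}\le-(1-\ell)\theta^2+o(1).$$

These iterates stay away from the equilibria of $A$, which contradicts $r_t\to0$. $\square$

## F PROOFS OF PROPOSITIONS 1 AND 2

*Proof of Proposition 1.* Let $\mathcal Z=[0,1]$. All games below have the equilibrium $0$.

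For FRB, alternate $F\equiv L$ and $F(z)=Lz$. In the first round of each block of the second game, $z_{t+1}=(1-2\ell)z_t+\ell\in[\ell,1-\ell]$. Hence $r_t\ge L\ell$.

For ARG, take $z_0=1$. Under the zero game, $1-z_{t+1}=\frac t{t+1}(1-z_t)$, so $z_t$ and $\hat z_t$ tend to $1$. At a sufficiently late block start, play $F(z)=Lz$ for one block. Then $z_{t+1}$ is close to $1-\ell$, so $r_t\ge L/2$. Return to the zero game and repeat. $\square$

*Proof of Proposition 2.* Let $b_t=\|v_t-z_t\|$, so that $b_0=0$. If round $t$ passes the test, then $v_t-v_{t+1}\in\eta F_t(z_t)+N_{\mathcal Z}(z_t)$. Monotonicity gives $\langle v_t-v_{t+1},z_t-z^*\rangle\ge0$, and so

$$\|v_{t+1}-z^*\|^2\le\|v_t-z^*\|^2+\|v_{t+1}-z_t\|^2-b_t^2\le\|v_t-z^*\|^2-\tfrac34b_t^2 .$$

The sum $\alpha$ of $b_t^2$ over passing rounds is therefore at most $\frac43\|v_0-z^*\|^2$.

In every round $\|v_{t+1}-z_t\|\le b_t$, so $\|d_t\|\le b_t+b_{t+1}$. The map $(v,g)\mapsto v-\Pi(v-g)$ is nonexpansive in each argument, which gives

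$$b_{t+1}\le b_t+\|v_{t+1}-v_t\|+\|g_t-g_{t-1}\| .$$

There are two consequences.

- If $t$ passes, then $b_{t+1}\le3b_t$.
- If $t$ fails and is not first in its block, then $b_t/2<\|g_t-g_{t-1}\|\le(b_t+b_{t-1})/8$. Hence $b_t\le b_{t-1}/3$ and $b_{t+1}\le b_{t-1}/2$.

Since $m_k\ge2$, every first round other than $0$ follows a round of one of these two kinds. Consequently

$$\sum_{t\le T}b_t^2\le10\alpha+\Big(\frac19+\frac14\Big)\sum_{t\le T}b_t^2 ,$$

and $\sum_tb_t^2\le21\|v_0-z^*\|^2$.

Finally, $v_{t+1}-g_t-z_{t+1}\in N_{\mathcal Z}(z_{t+1})$ gives $\eta r_t\le b_{t+1}+(b_t+b_{t+1})/8$. Thus $\sum_t\eta^2r_t^2\le\frac{25}{16}\sum_tb_t^2\le33\|v_0-z^*\|^2$. $\square$
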